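# When Rectified Flows Hide What They Memorize: Membership and Extraction for Loss-Optimal Models of Limited Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can reveal that a sample was in its training set without ever reproducing it. We study this for Rectified Flows that store a limited amount of information and nearly minimize the training loss among all models with that budget, whatever their architecture or running time. We let the dimension $d$ tend to infinity, with $\Theta(d)$ bits per sample, a growing but subexponential number of samples, and fresh Gaussian noise. The data law is arbitrary, subject to a second moment $O(d)$ and a density at most $e^{O(d)}$.

We first characterize the best attainable training-loss curves along the interpolation path. We then show that the sampling schedule of the time $\lambda$ can force a model to hide what it memorizes. If the schedule density is bounded and is $o(\lambda)$ at the noise end, as for logit-normal schedules, then every such near-optimal model has two properties. A calibrated loss test detects a constant fraction of its training set at an exponentially small false-positive rate. Yet $e^{cd}$ guesses computed from its weights approximate only a vanishing fraction of that set.

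For Gaussian data and schedules with a unimodal weight, we determine the membership curve and the exact exponent of the cost of extraction, at the accuracy the model retains. This exponent is the area of a missing part of the curve, and black-box queries attain it. It is positive for the standard logit-normal schedule and zero for the uniform one.

## 1. Introduction

Disputes over the training data of generative models involve two different claims. One is that a work was used in training. The other is that it can be recovered from the model. Membership inference addresses the first and extraction the second, and it is not clear when one implies the other.

Sesmat, Meseguer-Brocal and Peeters (2026) give this question a concrete form for Rectified Flows. Along the path $X_\lambda=(1-\lambda)X_0+\lambda X_1$, their models reconstruct training samples better than held-out ones, and the difference is bell-shaped in $\lambda$. It grows with model size and depends on the schedule used to sample $\lambda$. Their theorem covers least squares on isotropic Gaussian data with one fixed noise vector per sample. Which curves can a nonlinear model produce? And what does the position of the signal say about recovering the data?

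We answer both questions for models that use a limited capacity optimally. During training, the model is asked to reconstruct a sample while being shown a noisy copy of it. It need not store what that copy will supply. It can store a hash, which becomes useful once the copy is accurate enough. A membership attacker holds the sample and can produce such a copy, whereas an extractor cannot. Our main result is that, for a large class of schedules, minimizing the training loss forces this behavior.

**Paper organization and contributions.** Section 2 reviews earlier work. Section 3 fixes the regime used throughout: high dimension, capacity proportional to the dimension, and moment and density bounds on the data.

In Section 4 we characterize the best attainable curves (Theorem 4.1). We show that near-optimal models spend almost none of their capacity on an initial segment of the path when the schedule density is bounded and $o(\lambda)$ (Theorem 4.4). We then find their whole curve for data with a suitable Gaussian component and schedules with a unimodal weight (Theorem 4.5).

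Section 5 contains the main results. Theorem 5.1 separates membership inference from extraction for every near-optimal model under the schedules of Theorem 4.4. Theorem 5.2 gives the exact extraction exponent for Gaussian data and unimodal weights. The paper is theoretical, and we do not claim that gradient descent reaches these optima.

## 2. Related Work

**Signals along the path.** Matsumoto et al. (2023) found that intermediate times are the most exposed in diffusion models. Sesmat et al. (2026) and Rao and Moyer (2026) study Rectified Flows (Liu et al., 2023) and connect the peak to the failure of linear prediction. Kaiser and Kollmann (2026) report reconstruction gaps that are distinct from copying. We add bounds valid for all architectures, and a link between the curve and extraction.

**Capacity and memorization.** Buchanan et al. (2025) study how model size governs copying for Gaussian mixtures, and Latourelle-Vigeant et al. (2026) analyze lazy training. Pai et al. (2026) measure what a generated sample reveals about the model that produced it. We optimize over all models with a given information budget and let the adversary read the weights. Measuring that budget by mutual information follows Xu and Raginsky (2017).

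**Coding with side information.** Our central observation is that a flow of limited capacity solves the coding problem of Wyner and Ziv (1976) at many noise levels at once, which is the setting of Heegard and Berger (1985). The closest mathematical work is Ng et al. (2012). For an i.i.d. scalar Gaussian source and a quasiconcave fading density, they show that a single coding layer minimizes expected distortion. The optimal curve in the isotropic Gaussian case of Theorem 4.5 is theirs.

Hashing against side information goes back to Slepian and Wolf (1973), and its secrecy properties underlie secure sketches (Dodis et al., 2008). Arikan and Merhav (1998) relate guessing to rate-distortion theory. We also use the I-MMSE identity (Guo et al., 2005), the single-crossing idea of Guo et al. (2011), and the strong functional representation lemma (Li and El Gamal, 2018).

Our setting requires more than these results give. A sample is one vector with dependent coordinates, and the model is not told which sample is being queried. Moreover, a privacy statement must cover every near-minimizer, so exhibiting one good code is not enough.

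## 3. Mathematical Setup

Proofs are collected in Appendix A. Logarithms are natural, and information is measured in nats.

### 3.1 Interpolation and Losses

Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim p_1$ be independent. Put $V=X_1-X_0$ and
$$v^*(x,\lambda)=\mathbb E[V\mid X_\lambda=x],\qquad \sigma^2_{\rm irr}(\lambda)=\mathbb E\|V-v^*(X_\lambda,\lambda)\|^2 .$$

A learner maps a set $\mathcal D$ of $n$ i.i.d. samples from $p_1$ to a model $\theta$, which specifies a measurable field $v_\theta$. The learner may be randomized and may depend on $p_1$. All random variables take values in standard Borel spaces.

The losses $L^{\rm train}(\lambda)$ and $L^{\rm test}(\lambda)$ are the values of $\mathbb E\|V-v_\theta(X_\lambda,\lambda)\|^2$ when $X_1$ is, respectively, a uniformly chosen training sample or a new sample. Expectations include $\mathcal D$ and $\theta$. The noise $X_0$ is always fresh. The **membership curve** is
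$$M(\lambda)=\sigma^2_{\rm irr}(\lambda)-L^{\rm train}(\lambda).$$
The train-test gap equals $M$ plus the excess test loss. We also write $G(\lambda)=\mathbb E\langle v_\theta-v^*,V-v^*\rangle$, evaluated on training samples. This is the mean of the signal $G_n^{\rm train}$ of Sesmat et al., with fresh noise.

A schedule is a probability density $\pi$ on $(0,1)$ that does not depend on $d$. The training objective is $\mathcal L^{\rm train}=\int\pi L^{\rm train}\,d\lambda$.

### 3.2 Capacity and Extraction

**Definition 3.1 (Capacity and efficiency).** A learner has capacity $R$ if $I(\theta;\mathcal D)\le nR$. Let $\mathcal L^*$ be the infimum of $\mathcal L^{\rm train}$ over these learners. The *excess* of such a learner is
$$\varepsilon=(\mathcal L^{\rm train}-\mathcal L^*)/d .$$
A sequence of learners is *efficient* if $\varepsilon\to0$ as $d\to\infty$.

A model made of a data-independent seed and $nR/\log2$ trained bits has capacity $R$. The next two assumptions are in force throughout.

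**Assumption 3.2 (Regime).** As $d\to\infty$, we have $n\to\infty$, $\log n=o(d)$, and $\rho_-d\le R\le\rho_+d$ for constants $\rho_\pm>0$.

**Assumption 3.3 (Data).** For a constant $C_0$, $\mathbb E\|X_1\|^2\le C_0d$ and $p_1$ has a density bounded by $e^{C_0d}$.

No independence, isotropy or unimodality of the data is required. A ball of radius $\sqrt{\delta d}$ has volume at most $(2\pi e\delta)^{d/2}$, so there are constants $\delta,c_0>0$ with
$$\sup_z\ \mathbb P(\|X_1-z\|^2\le\delta d)\le e^{-c_0d}.\tag{1}$$
We fix any such pair. For $\mathcal N(0,I_d)$, every $\delta<1$ is allowed.

**Definition 3.4 (Extraction).** An extractor is any randomized map from $\theta$ to a finite list of points. Its *yield at accuracy $D$* is the expected fraction of training samples within squared distance $D$ of the list.

### 3.3 Descriptions and the Area Identity

Write $X=X_1$, $Z=X_0$, and
$$s=\frac{\lambda^2}{(1-\lambda)^2},\qquad Y_s=\frac{X_\lambda}{1-\lambda}=\sqrt s\,X+Z,\qquad w(s)=\pi(\lambda)\,\frac{1-\lambda}{2\lambda}.$$
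We pass freely between $\lambda$ and $s$, and call $w$ the *weight* of the schedule. The reconstruction $\hat m=X_\lambda+(1-\lambda)v_\theta$ is a function of $(Y_s,s,\theta)$ and satisfies $X-\hat m=(1-\lambda)(V-v_\theta)$. Therefore
$$\mathcal L^{\rm train}=\int_0^\infty w(s)\,\mathbb E\|X-\hat m\|^2\,ds .$$

A *description* is a random variable $U$, jointly distributed with $X$, such that $(X,U)$ is independent of $Z$. Put $m=\mathbb E[X\mid Y_s]$ and $m_U=\mathbb E[X\mid Y_s,U]$, with mean squared errors $\mathrm{mmse}(s)$ and $\mathrm{mmse}(s|U)$. Define
$$g_U(s)=\mathrm{mmse}(s)-\mathrm{mmse}(s|U),\qquad M_U(\lambda)=\frac{g_U(s)}{(1-\lambda)^2},\qquad \mathcal L(U)=\int_0^\infty w\,\mathrm{mmse}(s|U)\,ds .$$

**Proposition 3.5 (Area identity; after Guo et al., 2005).** For every description,
$$I(U;Y_s)=\frac12\int_0^s g_U,\qquad I(U;X)=\frac12\int_0^\infty g_U=\int_0^1\frac{\lambda}{1-\lambda}M_U(\lambda)\,d\lambda .$$

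The curve thus distributes the stored information along the path. One nat placed at $s$ lowers the objective by $2w(s)$.

## 4. Theoretical Analysis

We first identify the attainable curves (Section 4.1). We then show that their beginning can be removed (Section 4.2), and solve the optimization for data with a Gaussian component (Section 4.3).

### 4.1 Attainable Curves: From Models to Descriptions

**Theorem 4.1 (Attainable membership curves).**

(a) For every learner of capacity $R$, there is a description with $I(U;X)\le R$ and $M\le M_U$. In particular,
$$\int_0^1\frac{\lambda}{1-\lambda}\max(M(\lambda),0)\,d\lambda\le R .$$

(b) Conversely, let $U$ be a sequence of descriptions with $I(U;X)\le R+o(d)$. There are learners with at most $nR/\log 2$ trained bits such that:

- $M=M_U+o(d)$ uniformly on compact subsets of $(0,1)$, and $\mathcal L^{\rm train}=\mathcal L(U)+o(d)$;
- $L^{\rm test}=\sigma_{\rm irr}^2+o(1)$ uniformly in $\lambda$;
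- any random trajectory of $v^*$ with the marginals of $X_\lambda$ is also a trajectory of $v_\theta$, with probability $1-o(1)$.

(c) Every efficient learner satisfies $\int\pi|G-M|\,d\lambda=o(d)$.

Limiting bits and limiting information therefore give the same optimum up to $o(d)$. Some efficient learners have asymptotically perfect test loss and samples, and for them $M$ is the train-test gap up to $o(1)$.

**Corollary 4.2 (The bell as an envelope).** Let $p_1=\mathcal N(0,\sigma^2I_d)$. Every learner of capacity $R$ satisfies
$$M(\lambda)\le(1-e^{-2R/d})\,\sigma_{\rm irr}^2(\lambda).$$
For each fixed $\lambda$, some learner attains this bound up to $o(d)$.

This is the Gaussian Wyner-Ziv formula in the present setting. The bell of Sesmat et al., with its peak at $\lambda^*=1/(1+\sigma^2)$, is the upper envelope over all architectures.

### 4.2 General Case: A Silent Initial Segment

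**Proposition 4.3 (Cutting the curve).** Let $U$ be a description with $I(U;X)=O(d)$, and let $s_0>0$. There is a description $U'$ with
$$I(U';X)\le I(U;X)-I(U;Y_{s_0})+O(d^{2/3}),$$
$$\mathrm{mmse}(s|U')\le\mathrm{mmse}(s|U)+Cd^{11/12}/s\qquad\text{for all }s\ge s_0 .$$

Giving up the curve before $s_0$ refunds its whole area and leaves the rest intact. The usual hashing argument needs independent coordinates to concentrate the code length. Here the concentration comes from the interpolation noise.

**Theorem 4.4 (Silent initial segment).** Suppose that $\pi$ is bounded and $\pi(\lambda)=o(\lambda)$ as $\lambda\to0$. There are $\underline\lambda\in(0,1)$ and $C$, depending only on $\pi,C_0,\rho_\pm$, such that every learner of capacity $R$ and excess $\varepsilon$ satisfies
$$I(\theta;X_{\underline\lambda})+\int_0^{\underline\lambda}\pi|M|\,d\lambda\le C\varepsilon d+o(d).$$
Here $X_{\underline\lambda}$ is the interpolant of a uniformly chosen training sample.

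The first term concerns the weights themselves, so it also constrains uses of the model other than evaluating $v_\theta$.

### 4.3 Gaussian Components: The Exact Curve

Fix $\tau>0$. Call $p_1$ *$\tau$-smooth* if, in some orthonormal basis,
$$X=\bar X+\Gamma^{1/2}Z',\qquad \Gamma=\mathrm{diag}(\tau_j),\quad 0<\tau_j\le\tau,$$
where $Z'\sim\mathcal N(0,I_d)$ is independent of $\bar X$, and $\bar X_j=0$ whenever $\tau_j<\tau$. There are two main examples:

- a centered Gaussian with covariance eigenvalues $\sigma_j^2$, with $\tau_j=\min(\sigma_j^2,\tau)$;
- an arbitrary law convolved with $\mathcal N(0,\sigma^2I_d)$, for $\tau\le\sigma^2$, with $\Gamma=\tau I_d$.

Call $w$ *unimodal* if it is continuous on $(0,\infty)$ and is either strictly decreasing, or strictly increasing and then strictly decreasing. The uniform schedule is of the first kind. Logit-normal schedules (Esser et al., 2024) of scale below $\sqrt2$, including the standard one, are of the second kind. Define
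$$s_0=\operatorname*{arg\,max}_{t\ge0}\ (t+1/\tau)\int_t^\infty\frac{w(s)}{(s+1/\tau)^2}\,ds,\qquad \lambda_0=\frac{\sqrt{s_0}}{1+\sqrt{s_0}} .\tag{2}$$

**Theorem 4.5 (The curve of every efficient learner).** Let $p_1$ be $\tau$-smooth and $w$ unimodal. The maximizer in (2) is unique. It is positive if $w(0+)=0$, and zero if $w$ is decreasing. Suppose that the capacity is
$$R=\frac12\int_{s_0}^\infty g_{\bar X}(s)\,ds .\tag{3}$$
Then every efficient learner satisfies $I(\theta;X_{\lambda_0})=o(d)$ and $\int\pi|M-M^\circ|\,d\lambda=o(d)$, where
$$M^\circ(\lambda)=\mathbf 1\{\lambda>\lambda_0\}\left(\sigma_{\rm irr}^2(\lambda)-\sum_{j=1}^d\frac{\tau_j}{(1-\lambda)^2+\tau_j\lambda^2}\right).$$

The parameter $\tau$ sets the capacity through (3). Before $\lambda_0$, the model has no advantage of order $d$ on its training set. After $\lambda_0$, it performs as if it knew each sample up to Gaussian noise of covariance $\Gamma$.

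For $\mathcal N(0,\sigma^2I_d)$, the expression in parentheses has a single peak. That peak lies to the left of $\lambda^*$ and tends to $\lambda^*$ as $\tau\to0$.

## 5. Implications for Membership Inference and Extraction

**Detectable but not extractable.** Let $\ell_v(x)$ be the loss of a field $v$ on the sample $x$, averaged over the noise and over $\lambda\sim\pi$. We use the calibrated statistic
$$S_\theta(x)=\ell_{v^*}(x)-\ell_{v_\theta}(x),$$
in which $v^*$ plays the role of a reference model.

**Theorem 5.1 (Membership without extraction).** Suppose that $\pi$ is bounded and $\pi(\lambda)=o(\lambda)$ as $\lambda\to0$. Let $0<\delta'<\delta$, with $\delta$ as in (1). There are constants $c,C,b>0$, depending only on $\pi,C_0,\rho_\pm,\delta,\delta',c_0$, such that every learner of capacity $R$ and excess $\varepsilon$ has the following properties.

(a) Every extractor with at most $e^{cd}$ guesses has yield at most $C\varepsilon+o(1)$ at accuracy $\delta'd$.

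(b) If $\varepsilon\le c$ and $d$ is large, the test $S_\theta(x)\ge bR/4$ accepts a training sample with probability at least $c$, and a new sample with probability at most $e^{-cd}$.

For standard Gaussian data, $\delta'$ can be any number below $1$. For almost all training samples of an efficient learner, none of the guesses is then appreciably closer than the origin. This holds however large the constant $R/d$ is.

**The exact cost of extraction.** Let $p_1=\mathcal N(0,\Sigma)$, with eigenvalues $\sigma_j^2$. The area that $M^\circ$ omits from the curve of $\bar X$ is
$$\Lambda=\frac12\int_0^{s_0}g_{\bar X}=\frac12\sum_j\log\frac{1+s_0\sigma_j^2}{1+s_0\tau_j}.$$

**Theorem 5.2 (Extraction threshold).** Let $p_1=\mathcal N(0,\Sigma)$, let $w$ be unimodal, and let $R$ be given by (3). Fix $\eta>0$ and the accuracy $D=\operatorname{tr}\Gamma+\eta\tau d$. For every efficient learner:

(a) every extractor with at most $e^{\Lambda-\eta d}$ guesses has yield $o(1)$;

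(b) the following extractor, which uses $\lceil e^{\Lambda+\eta d}\rceil$ evaluations of $v_\theta$, has yield $1-o(1)$. Draw $t$ uniformly from a fixed interval just above $s_0$, chosen in terms of $\eta$ and $C_0$. Draw the queries $y$ independently from $\mathcal N(0,I+t\Sigma)$, and for each one output
$$(I+t\Gamma)\,\hat m(y,t)-\sqrt t\,\Gamma y .$$

The sum $R+\Lambda=\frac12\sum_j\log(\sigma_j^2/\tau_j)$ is the rate-distortion function at distortion $\operatorname{tr}\Gamma$. Part (b) says that random queries convert the entire capacity of any efficient model into a saving in guesses. Reading the weights does not improve the exponent.

For small $\eta$ the accuracy is nontrivial, since $\operatorname{tr}\Sigma-\operatorname{tr}\Gamma\ge2\tau R$. Also $\Lambda\ge s_0\tau R$. The two usual schedules therefore behave differently on Gaussian data:

| Schedule | Onset | Guesses needed at accuracy near $\operatorname{tr}\Gamma$ |
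|---|---|---|
| Uniform | $\lambda_0=0$ | at most $\lceil e^{\eta d}\rceil$, for every $\eta>0$ |
| Standard logit-normal | $\lambda_0>0$ | about $e^{\Lambda}$, with $\Lambda=\Theta(d)$ |

## 6. Discussion

**Limitations.** Efficiency is a strong hypothesis, since the competitors know $p_1$ and have unlimited computation. The early-stopped networks of Sesmat et al. need not be efficient, and we do not claim to predict their measured peaks. The upper bounds of Theorem 4.1(a) and Corollary 4.2 do not need efficiency.

The results are asymptotic, and the constants can be small. For the standard logit-normal schedule, $\lambda_0$ lies below the mode of $w$, which is near $\lambda=0.16$. The protection may therefore be weak in moderate dimension. It is also not differential privacy: an efficient model may copy a vanishing fraction of its samples, or reveal $o(d)$ nats about each of them.

**Implications.** By Theorems 4.1 and 5.1, a reconstruction gap of order $d$ does not by itself show that training samples can be recovered. Conversely, clean samples and a perfect validation loss do not rule out memorization. For efficient models, an informative feature of the curve is where it starts, which suggests measuring it finely near $\lambda=0$.

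## 7. Conclusion

A Rectified Flow that uses a limited capacity optimally acts as a code for its training set, with the interpolant as side information. In our high-dimensional regime, a schedule that neglects the noise end forces this code to reveal membership while resisting extraction. For Gaussian data and unimodal weights, the extraction exponent is exactly the area missing from the start of the membership curve.

## Impact Statement

These results help interpret privacy and copyright audits. They should not be read as guarantees for deployed models.

## References

- Arikan, E. and Merhav, N. Guessing subject to distortion. *IEEE Trans. Inf. Theory*, 1998.
- Buchanan, S., Pai, D., Ma, Y. and De Bortoli, V. On the edge of memorization in diffusion models. arXiv:2508.17689, 2025.
- Dodis, Y., Ostrovsky, R., Reyzin, L. and Smith, A. Fuzzy extractors. *SIAM J. Comput.*, 2008.
- Esser, P. et al. Scaling rectified flow transformers for high-resolution image synthesis. *ICML*, 2024.
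- Guo, D., Shamai, S. and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Guo, D., Wu, Y., Shamai, S. and Verdú, S. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.
- Heegard, C. and Berger, T. Rate distortion when side information may be absent. *IEEE Trans. Inf. Theory*, 1985.
- Kaiser, T. and Kollmann, M. Beyond sample copying: structural memorization in diffusion models. arXiv:2603.13419, 2026.
- Latourelle-Vigeant, H., Chewi, S., Pooladian, A.-A., Sous, J. and Misiakiewicz, T. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938, 2026.
- Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018. arXiv:1701.02827.
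- Liu, X., Gong, C. and Liu, Q. Flow straight and fast. *ICLR*, 2023.
- Matsumoto, T., Miura, T. and Yanai, N. Membership inference attacks against diffusion models. *IEEE Security and Privacy Workshops*, 2023.
- Ng, C. T. K., Tian, C., Goldsmith, A. J. and Shamai, S. Minimum expected distortion in Gaussian source coding with fading side information. *IEEE Trans. Inf. Theory*, 2012. arXiv:0812.3709.
- Pai, D., Stancevic, D., Ma, Y. and Ambrogioni, L. Information-theoretic scaling laws for generative diffusion training. arXiv:2610.33337, 2026.
- Rao, M. and Moyer, D. Generalization and memorization in rectified flow. arXiv:2603.13421, 2026.
- Sesmat, T., Meseguer-Brocal, G. and Peeters, G. Where Rectified Flows leak: characterising membership signals along the interpolation path. *ICML*, 2026. arXiv:2606.07271.
- Slepian, D. and Wolf, J. Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*, 1973.
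- Wyner, A. and Ziv, J. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.
- Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## A. Proofs

### A.1 Preliminary Facts

The constants $c,C$ do not depend on $d$ and may change from line to line. We use the Gaussian Poincaré and log-Sobolev inequalities, together with the following facts.

**(F1) Domination.** The estimators $0$ and $Y_s/\sqrt s$ give $\mathrm{mmse}(s)\le d\min(C_0,1/s)$. A change of variables gives $\int w\min(1,1/s)\,ds\le4$.

**(F2) Gaussian shells.** Let $Z\sim\mathcal N(0,I_k)$ and $0\le\alpha<\alpha'<\alpha''$. The event $\|a+Z\|^2\le(1+\alpha')k$ has probability at least $1-e^{-ck}$ if $\|a\|^2\le\alpha k$. It has probability at most $e^{-ck}$ if $\|a\|^2\ge\alpha''k$. These are Chernoff bounds, with $c$ uniform on compact sets of parameters.

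**(F3) Change of measure.** For probability measures $P,Q$ and an event $A$,
$$P(A)\log(1/Q(A))\le \mathrm{KL}(P\|Q)+\log2 .$$

**(F4) Functional representation** (Li and El Gamal, 2018, Theorem 1 and its proof). Suppose $I=I(U;X)<\infty$. The pair $(X,U)$ can be realized with a seed $T$ independent of $X$ and a positive integer $K=K(X,T)$, so that $U$ is a function of $(K,T)$ and $H(K)\le I+\log(I+1)+4$.

**(F5) Entropy bound.** Given $X$, the variables $U$ and $Y_s$ are independent. Hence $h(X|Y_s,U)\ge h(X)-I(X;Y_s)-I(X;U)$. Since Gaussians maximize entropy,
$$\mathrm{mmse}(s|U)\ge\frac d{2\pi e}\exp\Big(\tfrac2d\big[h(X)-I(X;Y_s)-I(X;U)\big]\Big).$$
Assumption 3.3 gives $h(X)\ge-C_0d$ and $I(X;Y_s)\le\frac d2\log(1+C_0s)$.

**Lemma A.1 (Rare failures).** Let an estimate $\tilde m$ equal $m_U$ with probability at least $1-p$. Define its *guarded* version $\hat m$ as $\tilde m$ if $\|Y_s-\sqrt s\,\tilde m\|\le2\sqrt d$, and as $m$ otherwise. Then
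$$\mathbb E\|\hat m-m_U\|^2\le C\frac ds\Big(p+\frac1d\Big)^{1/2},\qquad \big|\mathbb E\|X-\hat m\|^2-\mathrm{mmse}(s|U)\big|\le C\frac ds\Big(p+\frac1d\Big)^{1/4}.$$

*Proof.* We have $Y_s-\sqrt s\,m_U=\mathbb E[Z|Y_s,U]$ and $Y_s-\sqrt s\,m=\mathbb E[Z|Y_s]$. The norms of both have fourth moment at most $3d^2$, so $\mathbb E\|\hat m-m_U\|^4\le Cd^2/s^2$.

Next, $\|\mathbb E[Z|Y_s,U]\|^2\le\mathbb E[\|Z\|^2|Y_s,U]$. The right side has mean $d$ and variance at most $2d$, so it exceeds $4d$ with probability at most $1/d$. Thus $\mathbb P(\hat m\ne m_U)\le p+1/d$, and Cauchy-Schwarz gives the first bound. The second follows from the triangle inequality in $L^2$ and (F1). ∎

### A.2 Proof of Proposition 3.5: Area identity

The I-MMSE identity states that $I(X;Y_s)=\frac12\int_0^s\mathrm{mmse}$ for every square-integrable random vector. Apply it with and without conditioning on $U$, and use $I(U;Y_s)=I(X;Y_s)-I(X;Y_s|U)$.

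As $s\to\infty$, $Y_s/\sqrt s\to X$. Lower semicontinuity and data processing give $I(U;Y_s)\to I(U;X)$. Finally, $ds=2\lambda(1-\lambda)^{-3}d\lambda$. ∎

When $I(U;X)<\infty$, subtraction also gives
$$I(U;X|Y_s)=\frac12\int_s^\infty g_U .\tag{4}$$

### A.3 Proof of Theorem 4.1: Attainable membership curves

**Part (a).** Write $x_1,\dots,x_n$ for the training samples. Let $J$ be a uniform index, and put $X=x_J$ and $U=(\theta,J)$. We call this *the description of the learner*. The samples are independent, so
$$I(U;X)=\frac1n\sum_iI(\theta;x_i)\le\frac1nI(\theta;\mathcal D)\le R .$$
Put $e(s)=\mathbb E\|\hat m-m_U\|^2$. By orthogonality,
$$(1-\lambda)^2M(\lambda)=g_U(s)-e(s),\qquad \mathcal L^{\rm train}=\mathcal L(U)+\int we .\tag{5}$$
Proposition 3.5 completes the proof.

**Part (b).** Fix $a>1$ and $\eta\in(0,1)$. Let $k=\lceil\sqrt{d\log(nd)}\rceil$, so that $\log(nd)=o(k)$ and $k=o(d)$.

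*Records.* The seed contains, independently for each $i$, a copy $T_i$ of the seed in (F4) and a uniformly random $k\times d$ matrix $P_i$ with orthonormal rows. The record of $x_i$ has two parts:

- the integer $K(x_i,T_i)$, which determines a copy $U_i$ of the description;
- the vector $z_i$, obtained by rounding $P_ix_i$ to the grid of mesh $\sqrt\delta/5$.

Then $\|z_i-P_ix_i\|^2\le\delta k/100$. Since $\mathbb E\|z_i\|^2=O(k)$, we have $H(z_i)=O(k)$. With prefix codes, the record lengths are i.i.d. with mean at most $R+o(d)$ nats.

Discard each record independently with probability $\eta$, and discard those longer than $n^{1/4}d$. Use $n$ flag bits to mark the remaining ones. Their total length has mean at most $n(1-\eta)(R+o(d))$ and variance at most $n^{3/2}d^2$. By Chebyshev's inequality, they fit in the budget with probability $1-o(1)$. If they do not fit, store no record. Each record is then stored with probability at least $1-\eta-o(1)$.

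*The field.* For $s\in[1/a,a]$, say that $y$ *matches* record $i$ if
$$\|P_iy-\sqrt s\,z_i\|^2\le k(1+s\delta/8).$$
If exactly one stored record $i$ matches, output the guarded version of $m_U(y,U_i)$. In every other case, including $s\notin[1/a,a]$, output $m(y)$. This defines $\hat m$ and hence $v_\theta$.

*Matching.* By (F2), an interpolant of $x_i$ matches record $i$ with probability at least $1-e^{-ck}$.

Now let $Y_s$ come from a sample $X'\sim p_1$ independent of $(x_i,P_i)$. By (1), $\|X'-x_i\|^2>\delta d$ except with probability $e^{-c_0d}$. The standard lower tail bound for random projections then gives $\|P_i(X'-x_i)\|^2\ge\delta k/2$ except with probability $e^{-ck}$. On that event, $\|P_iX'-z_i\|^2\ge\delta k/3$. By (F2), for large $d$ and uniformly on $[1/a,a]$,
$$\mathbb P\big(\|P_iY_s-\sqrt s\,z_i\|^2\le k(1+s\delta/4)\big)\le e^{-ck}.\tag{6}$$

*Losses.* A training query selects its own record with probability at least $1-\eta-o(1)$. By Lemma A.1, its mean squared error differs from $\mathrm{mmse}(s|U)$ by at most $Cad(\eta+o(1))^{1/4}$ on $[1/a,a]$. By (F1), the other values of $s$ contribute to the objective at most $d$ times a quantity that vanishes as $a\to\infty$.

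A test query matches some record with probability at most $ne^{-ck}$. The fourth-moment bound in Lemma A.1 gives $\mathbb E\|\hat m-m\|^2\le Cad\,(ne^{-ck})^{1/2}=o(1)$.

*Trajectories.* Let $\xi_\lambda$ be a trajectory as in the statement, independent of $\theta$, and put $y_\lambda=\xi_\lambda/(1-\lambda)$. Jensen's inequality gives $\mathbb E\|v^*(X_\lambda,\lambda)\|^2=O(d)$. On the range $s\in[1/a,a]$ we therefore have $\mathbb E\int\|\dot y_\lambda\|^2d\lambda=O(d)$. With probability $1-o(1)$, this integral is at most $d^2$ and all $\|z_i\|\le nd$.

On this event, $\|P_iy_\lambda-\sqrt s\,z_i\|$ varies by $O(1)$ over each interval of length $(nd)^{-2}$. Apply (6) to all records and to all points of a grid of that mesh. The union bound is $o(1)$. The radii in (6) and in the matching rule differ by order $\sqrt k$, so no match occurs anywhere on the trajectory. Hence $v_\theta=v^*$ along it.

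Finally, let $a\to\infty$ and $\eta\to0$, with $\eta$ small enough in terms of $a$, and both sufficiently slowly with $d$. This proves (b).

**Part (c).** Part (b) shows that
$$\mathcal L^*\le\mathcal L(U')+o(d)\qquad\text{whenever } I(U';X)\le R+o(d).\tag{7}$$
Apply this to the description of a learner of excess $\varepsilon$. By (5),
$$\int we\le\varepsilon d+o(d).\tag{8}$$
We have $(1-\lambda)^2G=\mathbb E\langle\hat m-m,m_U-m\rangle$ and $g_U=\mathbb E\|m_U-m\|^2$. Hence $(1-\lambda)^2|G-M|\le e+\sqrt{e\,g_U}$. Integrate against $w$, and use Cauchy-Schwarz, (F1) and (8). ∎

### A.4 Proof of Proposition 4.3: Cutting the curve

Take $(K,T)$ from (F4), and write $Y=Y_{s_0}$. Let $p(k|y,T)$ be the conditional law of $K$, and put
$$\iota=-\log p(K|Y,T),\qquad \bar\iota=\mathbb E[\iota\mid X,T].$$
The seed $T$ is independent of $Y$, and $U$ is a function of $(K,T)$. Therefore
$$\mathbb E\bar\iota=H(K|T)-I(K,T;Y)\le I(U;X)-I(U;Y)+O(\log d).$$

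*Concentration.* For each $k$ of positive conditional probability, $p(k|y,T)$ is a ratio of two Gaussian convolutions. It is smooth and positive in $y$, with
$$\nabla_y\log p(k|y,T)=\sqrt{s_0}\,\big(\mathbb E[X|Y=y,K=k,T]-\mathbb E[X|Y=y]\big).$$
Given $(X,T)$, the integer $K$ is fixed and $Y$ is Gaussian with identity covariance. The Poincaré inequality gives
$$\mathbb E(\iota-\bar\iota)^2\le s_0\,g_{(K,T)}(s_0)\le d .\tag{9}$$

*Hashing.* Let $a=d^{2/3}$ and $N=\lceil(\bar\iota+2a)/\log2\rceil$. A second seed $T'$ assigns an independent infinite string of fair bits to each integer. Let $B$ consist of the first $N$ bits assigned to $K$, and set $U'=(T,T',B)$. Then
$$I(U';X)\le H(B)\le H(N)+\mathbb EN\log 2\le\mathbb E\bar\iota+O(d^{2/3}),$$
where we used $H(N)\le1+\log\mathbb EN$.

*Decoding.* Given $(Y,U')$, read $N$ from the length of $B$. List the integers $k$ with $p(k|Y,T)\ge2^{-N}e^a$. There are at most $2^Ne^{-a}$ of them.

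The list contains $K$ whenever $\iota\le\bar\iota+a$. By (9), this fails with probability at most $d^{-1/3}$. Another listed integer has prefix $B$ with probability at most $e^{-a}$. Thus $K$, and with it $U$, is recovered with probability $1-O(d^{-1/3})$.

For $s\ge s_0$, a copy of $Y_{s_0}$ can be made from $Y_s$ by scaling and adding independent noise. Decode $U$ from it and output the guarded version of $m_U$. This estimate uses only $(Y_s,U')$ and independent randomness, so its error is at least $\mathrm{mmse}(s|U')$. Lemma A.1 gives the claim. ∎

### A.5 Proof of Corollary 4.2: The bell as an envelope

For isotropic Gaussian data, (F5) reads $\mathrm{mmse}(s|U)\ge e^{-2I(U;X)/d}\,\mathrm{mmse}(s)$. Theorem 4.1(a) gives the bound.

To attain it at $s$, choose $\tau$ with $s+1/\tau=e^{2R/d}(s+1/\sigma^2)$, and write $X=\bar X+\sqrt\tau Z'$. Then $I(\bar X;X)=O(d)$ and $I(\bar X;X)-I(\bar X;Y_s)=R$. Apply Proposition 4.3 to $\bar X$ at level $s$, followed by Theorem 4.1(b). ∎

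### A.6 Proof of Theorem 4.4: Silent initial segment

*Spare capacity lowers the loss.* By (F5), there is $\ell>0$ such that $\mathcal L(U')\ge\ell d$ whenever $I(U';X)\le2\rho_+d$. Choose $s_1$ so large that
$$\int\frac{w(s)}{s+s_1}\,ds\le\frac\ell2,\qquad \kappa:=\tfrac12\log(1+C_0s_1)\ge\rho_+ ,$$
and set $b=\ell/(2\kappa)$. We claim that, for $0\le h\le R$,
$$I(U';X)\le R-h+o(d)\quad\Longrightarrow\quad\mathcal L^*\le\mathcal L(U')-bh+o(d).\tag{10}$$

Let $Y'$ be an observation of $X$ at level $s_1$ with independent noise. As a description, it has information at most $\kappa d$. Since $\mathrm{mmse}(s|Y')\le d/(s+s_1)$, it has loss at most $\ell d/2$.

Toss an independent coin with success probability $\gamma=h/(\kappa d)\le1$. Reveal the coin, together with $Y'$ on success and $U'$ on failure. This description has information at most $R+o(d)$. Its loss is at most
$$(1-\gamma)\mathcal L(U')+\gamma\ell d/2\le\mathcal L(U')-\gamma\ell d/2=\mathcal L(U')-bh .$$
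Now (7) proves (10).

*Early information is worth less.* The hypothesis on $\pi$ gives $w(0+)=0$. Choose $\underline s>0$ with $w\le b/4$ on $(0,\underline s]$, and let $\underline\lambda$ be the corresponding time.

Let $U$ be the description of the learner, and let $h=I(U;Y_{\underline s})$. Cut $U$ at $\underline s$ by Proposition 4.3. The resulting $U'$ has information at most $R-h+o(d)$. Below $\underline s$, we use $\mathrm{mmse}(s|U')\le\mathrm{mmse}(s)$. With (F1) and the area identity, this gives
$$\mathcal L(U')\le\mathcal L(U)+\int_0^{\underline s}wg_U+o(d)\le\mathcal L^*+\varepsilon d+\frac b2h+o(d).$$
Comparison with (10) yields $h\le2\varepsilon d/b+o(d)$.

Finally, $I(\theta;X_{\underline\lambda})\le h$. By (5) and (8), $\int_0^{\underline\lambda}\pi|M|\le bh/2+\varepsilon d+o(d)$. ∎

### A.7 Proof of Theorem 4.5: The curve of every efficient learner

**The onset.** Put $q=1/\tau$. Unimodality and (F1) imply $w(\infty)=0$. The function $A(t)$ maximized in (2) is a weighted average of $w$ over $(t,\infty)$. It is continuous, positive and tends to zero, so it has a maximum $\beta>0$. The set $\{w>\beta\}$ is a nonempty bounded interval $(s_-,s_+)$.

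Consider
$$\frac{A(t)-\beta}{t+q}=\int_t^\infty\frac{w-\beta}{(s+q)^2}\,ds\le0 .$$
This function increases strictly on $(0,s_-)$, decreases strictly on $(s_-,s_+)$, and then increases strictly to $0$. Its only zero is therefore $s_-$. Hence $s_0=s_-$, which proves the assertions about $s_0$.

For $p>0$, define
$$f(p)=\int_{s_0}^\infty\frac{w-\beta}{(s+p)^2}\,ds ,$$
so that $f(q)=0$. On $(s_0,\infty)$, the function $w-\beta$ changes sign once, from positive to negative. The ratio $(s+q)^2/(s+p)^2$ is strictly increasing in $s$ if $p>q$, and strictly decreasing if $p<q$. Subtracting its value at $s_+$ inside the integral shows that
$$f(p)>0\ \text{ for }p<q,\qquad f(p)<0\ \text{ for }p>q.\tag{11}$$

**A competitor.** Let $U$ be the description of an efficient learner, and let $q_j=1/\tau_j$. Define
$$D_j^*(s)=\mathbb E\operatorname{Var}(X_j|Y_s),\qquad D_j(s)=\mathbb E\operatorname{Var}(X_j|Y_s,U),\qquad D_j^\circ(s)=\begin{cases}D_j^*(s)&s\le s_0,\\ 1/(s+q_j)&s>s_0.\end{cases}$$
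Here $X_j$ is the $j$th coordinate of $X$. Given $\bar X$, its error is $1/(s+q_j)$. Also $I(\bar X;X)\le\mathbb E\|\bar X\|^2/(2\tau)=O(d)$.

Cut $\bar X$ at $s_0$, or keep it unchanged if $s_0=0$. By (3) and (7), $\mathcal L^*\le\sum_j\int wD_j^\circ+o(d)$. By the area identity, $\sum_j\int(D_j-D_j^\circ)=2R-2I(U;X)\ge0$. Therefore
$$\sum_j\int_0^\infty(w-\beta)(D_j-D_j^\circ)\,ds\le o(d).\tag{12}$$

**Rigidity.** Each $D_j$ is positive. Otherwise it would vanish from some point on, and $g_U(s)\ge1/(s+q_j)$ would not be integrable.

An observation at level $s+t$ is equivalent to two observations at levels $s$ and $t$ with independent noises. Updating the first estimate linearly with the second observation gives $D_j(s+t)\le D_j(s)/(1+tD_j(s))$. Thus $1/D_j(s)-s$ is positive and nondecreasing.

Let $p_j$ be its value at $s_+$. Then $D_j\ge1/(s+p_j)$ before $s_+$, and $D_j\le1/(s+p_j)$ after $s_+$. If $q_j>q$, coordinate $j$ is Gaussian and independent of the others. In that case $D_j\le1/(s+q_j)$, so $p_j\ge q_j$.

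These signs, (11) and $D_j\le D_j^*$ show that the $j$th term of (12) equals
$$\int_0^{s_0}|w-\beta|\,|D_j-D_j^*|\,ds+\int_{s_0}^\infty|w-\beta|\,\Big|D_j-\frac1{s+p_j}\Big|\,ds+\Big|\int_{q_j}^{p_j}|f(p)|\,dp\Big| .\tag{13}$$
Each of the three terms therefore sums over $j$ to $o(d)$.

Call the third term $\Delta_j$, and substitute $u=1/(s_++p)$. Then $\Delta_j$ is the integral, between $D_j(s_+)$ and $D_j^\circ(s_+)$, of a fixed function that is positive almost everywhere on the bounded interval $(0,1/s_+)$. For each $\eta>0$, its integral over any subinterval of length $\eta$ is at least some $c_\eta>0$. Thus
$$|D_j(s_+)-D_j^\circ(s_+)|\le\eta+\Delta_j/c_\eta ,$$
and these differences sum to $o(d)$. Moreover,
$$\Big|\frac1{s+p_j}-\frac1{s+q_j}\Big|\le\max(1,s_+/s)^2\,|D_j(s_+)-D_j^\circ(s_+)| .$$

Put $F(s)=\sum_j|D_j(s)-D_j^\circ(s)|$. By (13) and the last bound, $F$ has integral $o(d)$ on every compact subset of $(0,\infty)\setminus\{s_0,s_+\}$. Since $F\le\mathrm{mmse}$, (F1) extends this to all bounded intervals and gives $\int wF=o(d)$.

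By (5) and (8), it follows that $\int\pi|M-M^\circ|=o(d)$. The area identity gives $I(U;Y_{s_0})=\frac12\int_0^{s_0}F=o(d)$. ∎

For later use, note that $D_j$ is monotone and that $D_j^\circ$ is $\tau^2$-Lipschitz beyond $s_0$. Hence $F(s)\le h^{-1}\int_{s-h}^{s+h}F+\tau^2hd$ whenever $s-h>s_0$. This gives
$$F(s)=o(d)\quad\text{uniformly on compact subsets of }(s_0,\infty).\tag{14}$$

**The examples.** The uniform schedule has $w=1/(2\sqrt s)$. For a logit-normal schedule of location $\mu$ and scale $\varsigma$, put $u=\log\sqrt s$. Up to a constant,
$$\log w=-(u-\mu)^2/(2\varsigma^2)+2\log(1+e^{-u}).$$
This tends to $-\infty$ at both ends, and its second derivative is at most $\frac12-\varsigma^{-2}$.

For $\mathcal N(0,\sigma^2I_d)$, put $r=\sqrt s$ and $p=\sigma^{-2}<q$. The expression in parentheses in $M^\circ$ is $d(q-p)(1+r)^2/((p+r^2)(q+r^2))$. Its derivative has the sign of
$$1-\frac{r(1+r)}{p+r^2}-\frac{r(1+r)}{q+r^2}.$$
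This decreases on $(0,p]$ and is negative on $[p,\infty)$. Its unique zero tends to $p$ as $q\to\infty$, and $r=p$ corresponds to $\lambda^*$.

### A.8 Proof of Theorem 5.1: Membership without extraction

**Part (a).** Take $s=\underline s$ from Section A.6. Let $A$ be the event that some guess $z$ satisfies
$$\|Y_s-\sqrt s\,z\|^2\le d\,\big(1+s(\delta+\delta')/2\big).$$
If $Y_s$ comes from a random training sample, (F2) shows that $\mathbb P(A)$ is at least the yield minus $o(1)$.

If $Y_s$ is independent of the list, then (1) and (F2) show that each guess succeeds with probability at most $e^{-2cd}$, for a suitable $c>0$ and large $d$. With $e^{cd}$ guesses, $A$ then has probability at most $e^{-cd}$.

The divergence between these two joint laws of the list and $Y_s$ is at most $I(\theta;Y_s)$. Theorem 4.4 and (F3) finish the proof.

**Part (b), new samples.** The hypotheses imply that $w$ is bounded. Fix $\theta$ and $t>0$. For a new sample $X$, let $B=\mathbf 1\{S_\theta(X)\ge t\}$ and $\alpha=\mathbb P(B=1)$.

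On $\{B=1\}$, no reconstruction from $Y_s$ has smaller mean squared error than $m_B$. By the area identity,
$$t\alpha\le\mathbb E[B\,S_\theta(X)]\le\int w\,\mathbb E\big[B\|m_B-m\|^2\big]ds\le2\|w\|_\infty H(B)\le2\|w\|_\infty\,\alpha\log\frac e\alpha .$$
Thus $\alpha\le\exp(1-t/(2\|w\|_\infty))$. Take $t=bR/4$, with $b$ from Section A.6.

**Part (b), training samples.** Apply (10) to a constant description with $h=R$. If $\varepsilon\le b\rho_-/4$, a random training sample satisfies
$$\mathbb ES_\theta(X)\ge bR-\varepsilon d-o(d)\ge\tfrac34bR-o(d).$$

We have $S_\theta\le\ell_{v^*}=\ell_1+\ell_2$, where the two terms are the contributions of $s\le s_2$ and $s>s_2$. By (F1), we can choose the constant $s_2>0$ so that $\mathbb E\ell_1\le bR/4$.

Since $\sqrt s\,(X-m)=\mathbb E[Z|Y_s]-Z$, Minkowski's inequality gives $\|\ell_2\|_{L^2}\le Cd\int_{s_2}^\infty w/s\le Cd$. Therefore
$$\mathbb ES_\theta(X)\le\frac{bR}4+\frac{bR}4+Cd\;\mathbb P\big(S_\theta(X)\ge bR/4\big)^{1/2}.$$
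The two bounds on the mean show that this probability is bounded below by a positive constant. ∎

### A.9 Proof of Theorem 5.2: Extraction threshold

We work in an eigenbasis of $\Sigma$. The notation $o_P(d)$ denotes a random variable whose ratio to $d$ tends to zero in probability.

**Part (a).** If $s_0=0$, the list is empty. Otherwise put $Y=Y_{s_0}$, $\nu=1+s_0\tau$ and $\nu_j=1+s_0\sigma_j^2$. Define
$$\Psi(y,z)=\sum_j\frac{y_j^2}{2\max(\nu,\nu_j)}-\frac{\|y-\sqrt{s_0}\,z\|^2}{2\nu}.$$

For fixed $z$, we have $\mathbb Ee^{\Psi(Y,z)}\le e^{-\Lambda}$. Indeed, a coordinate with $\nu_j>\nu$ contributes the factor $\sqrt{\nu/\nu_j}$. Any other coordinate contributes $\exp(s_0z_j^2(\nu_j-\nu)/(2\nu^2))\le1$.

Let $A$ be the event that some guess has $\Psi(Y,z)\ge-3\eta d/4$. If $Y$ is independent of the list, Markov's inequality and a union bound give $\mathbb P(A)\le e^{-\eta d/4}$.

Now let $Y$ come from a training sample $X$. The first sum in $\Psi$ has mean $(d+s_0\operatorname{tr}\Gamma)/(2\nu)$ and variance at most $d/2$. The guess $z$ closest to $X$ is independent of the noise. On the event $\|X-z\|^2\le D$, we therefore have $\|Y-\sqrt{s_0}z\|^2\le d+s_0D+o_P(d)$. Since $s_0\tau\le\nu$, this gives $\Psi\ge-\eta d/2-o_P(d)$.

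So $\mathbb P(A)$ is at least the yield minus $o(1)$. Theorem 4.5 gives $I(\theta;Y)=o(d)$, and (F3) finishes the proof.

**Part (b).** Let $U$ be the description of the learner. For an observation $Y_t$, define
$$\phi_t=(I+t\Gamma)\,\mathbb E[X|U,Y_t]-\sqrt t\,\Gamma Y_t .$$
We show that $\phi_t$ barely depends on the observation. We then show that the observations leading to a given value fill a large set.

*Step 1: the output is stable.* Let $s,t>s_0$, and let $Y'_s$ and $Y_t$ have independent noises. Write $\phi_s'$ for the vector built from $Y_s'$, and put $m'=\mathbb E[X|U,Y'_s]$. With $\kappa_j=1/(s+t+q_j)$, consider the linear update
$$\tilde m_j=m'_j+\kappa_j\sqrt t\,(Y_{t,j}-\sqrt t\,m'_j).$$
Its error in coordinate $j$ is $(1-\kappa_jt)^2D_j(s)+\kappa_j^2t$. This equals $\kappa_j$ when $D_j(s)=1/(s+q_j)$.

By (14) at $s$ and at $s+t$, the total error is $\mathrm{mmse}(s+t|U)+o(d)$. Orthogonality gives $\mathbb E\|\tilde m-m''\|^2=o(d)$, where $m''=\mathbb E[X|U,Y_s',Y_t]$. Direct substitution shows that
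$$\phi'_s=(I+(s+t)\Gamma)\,\tilde m-\Gamma(\sqrt s\,Y'_s+\sqrt t\,Y_t).$$
Replacing $\tilde m$ by $m''$ makes the right side symmetric in the two observations. Exchanging their roles therefore gives, uniformly for $s,t$ in compact subsets of $(s_0,\infty)$,
$$\mathbb E\|\phi_s'-\phi_t\|^2=o(d).\tag{15}$$

*Step 2: revealing the output adds little.* Fix $s_0<s<s'$ with $C_0(s'-s_0)\le\eta/2$. The extractor draws $t$ uniformly from $[s,s']$.

Let $\tilde X=\phi'_s+\zeta Z''$, where $Z''$ is a new standard Gaussian vector. By (15), we can let $\zeta\to0$ so slowly that $\mathbb E\|\phi'_s-\phi_s\|^2=o(\zeta^2d)$. Comparison with the law $\mathcal N(\phi_s,\zeta^2I)$, which depends only on $(U,Y_s)$, gives
$$I(\tilde X;X\mid U,Y_s)\le\frac{\mathbb E\|\phi_s'-\phi_s\|^2}{2\zeta^2}=o(d).$$
The description $W=(U,\tilde X)$ has finite information. Applying (4) to $W$ and to $U$ gives
$$\int_s^\infty\mathbb E\|m_W-m_U\|^2\,dt=o(d).$$

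From now on, expectations and probabilities include the draw of $t$. Write $\hat\phi(y)$ for the output of the extractor on the query $y$. The weight $w$ is bounded below on $[s,s']$. So the last display, (15) and (8) give
$$\mathbb E\|m_W-m_U\|^2+\mathbb E\|\phi_t-\tilde X\|^2+\mathbb E\|\hat\phi(Y_t)-\tilde X\|^2=o(d).\tag{16}$$

*Step 3: the query is nearly Gaussian around the output.* Put $B=I+t\Gamma$. Let $P$ be the density of $Y_t$ given $(W,t)$, and let $Q$ be the density of $\mathcal N(\sqrt t\,\tilde X,B)$. Tweedie's formula gives $\nabla\log P=\sqrt t\,m_W-y$. The definition of $\phi_t$ gives $\sqrt t\,m_U-y=B^{-1}(\sqrt t\,\phi_t-y)$. Hence
$$\nabla\log\frac PQ=\sqrt t\,(m_W-m_U)+\sqrt t\,B^{-1}(\phi_t-\tilde X).$$
By the Gaussian log-Sobolev inequality and (16),
$$\mathbb E\,\mathrm{KL}(P\|Q)\le\frac{1+s'\tau}2\,\mathbb E\Big\|\nabla\log\frac PQ(Y_t)\Big\|^2=o(d).$$
The negative part of $\log(P/Q)(Y_t)$ has mean at most $1$. It follows that $\log(P/Q)(Y_t)=o_P(d)$.

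Put $\xi=Y_t-\sqrt t\,\tilde X$. Under $Q$, deviations of order $d$ in $\xi^\top B^{-1}\xi$ and in $\|\xi\|^2$ have exponentially small probability. By (F3),
$$\xi^\top B^{-1}\xi=d+o_P(d),\qquad\|\xi\|^2=d+t\operatorname{tr}\Gamma+o_P(d).\tag{17}$$
We also have $\xi=\sqrt t\,(X-\tilde X)+Z$, where $Z$ is independent of $(X,\tilde X)$ and $\mathbb E\|X-\tilde X\|^2=O(d)$. The second relation in (17) therefore gives
$$\|X-\tilde X\|^2=\operatorname{tr}\Gamma+o_P(d).\tag{18}$$

Let $Q_0$ be the density of $\mathcal N(0,I+t\Sigma)$, which is the law of $Y_t$ and of the queries. We have $Y_t^\top(I+t\Sigma)^{-1}Y_t=d+o_P(d)$. With the first relation in (17), this gives
$$\log\frac P{Q_0}(Y_t)=\frac12\log\frac{\det(I+t\Sigma)}{\det B}+o_P(d)\le\Lambda+\frac{\eta d}4+o_P(d).\tag{19}$$
The inequality holds because the determinant term equals $\Lambda$ at $t=s_0$ and has derivative at most $C_0d/2$.

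*Step 4: random queries find the output.* For a constant $\gamma>0$, define
$$\mathcal A=\big\{y:\ \|\hat\phi(y)-\tilde X\|\le\gamma\sqrt d,\ \ P(y)\le e^{\Lambda+\eta d/2}Q_0(y)\big\}.$$
This set depends only on $(W,t)$. By (16) and (19), $\mathbb P(Y_t\in\mathcal A)\to1$. With probability tending to one, we thus have $P(\mathcal A)\ge\frac12$, and so
$$Q_0(\mathcal A)\ge\tfrac12e^{-\Lambda-\eta d/2}.$$

In that case, all the queries miss $\mathcal A$ with probability at most $\exp(-\frac12e^{\eta d/2})$. A query in $\mathcal A$ produces a guess within $\gamma\sqrt d$ of $\tilde X$.

Choose $\gamma$ with $2\gamma\sqrt\tau+\gamma^2<\eta\tau$. By (18) and $\operatorname{tr}\Gamma\le\tau d$, that guess is within squared distance $D$ of $X$ with probability $1-o(1)$. Since $X$ is a uniformly chosen training sample, the yield is $1-o(1)$. ∎

The two inequalities stated after Theorem 5.2 follow from $\log x\le x-1$ and from
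$$\frac{d\log(1+s_0x)}{d\log x}\ge\frac{s_0\tau}{1+s_0\tau}\qquad(x\ge\tau),$$
applied to the coordinates with $\sigma_j^2>\tau$.
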